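# Alternating Modalities in Epistemic $\mathcal{EL}$: The Limits of Tractability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ozaki and Troquard proved that satisfiability in $\mathcal{ELK}$, the epistemic description logic behind their model of ontology learning, is NP-complete, and that its conjunctive fragment is in PTime. Their logic forbids negation between knowledge operators. We determine the cost of allowing negation, but no binary connective, in that position. Both bounds survive one alternation of modalities. With unrestricted alternation and at least three agents, the two problems become $\Sigma_3^p$-complete and coNP-complete. With exactly two agents, conjunctive unsatisfiability is complete for $\beta_2\mathrm P$, that is, polynomial time with $O(\log^2N)$ nondeterministic bits, and two alternations suffice for hardness. This problem is therefore solvable in time $N^{O(\log N)}$ but, under the Exponential Time Hypothesis, not in time $N^{o(\log N)}$.

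## 1 Introduction

The description logic $\mathcal{EL}$ owes much of its success to polynomial time reasoning [1]. In the epistemic learning model of Ozaki and Troquard [12], an expert teaches an $\mathcal{EL}$ ontology while keeping track of what the learner knows. The expert does so in the logic $\mathcal{ELK}$, which places sequences of knowledge operators $\mathbf K_a$ in front of $\mathcal{EL}$ formulas. These operators come at no cost in complexity: satisfiability is NP-complete in general and PTime-complete for conjunctive formulas [12, Theorems 4 and 5]. However, $\mathcal{ELK}$ cannot say that one agent knows of another's ignorance.

**Example 1.** Alice ($a$) is teaching botany to Bruno ($b$). She knows that he knows that cacti are plants. She also knows that he does not know that a specimen $s$ is a plant:
$$\mathbf K_a\mathbf K_b(\mathsf{Cactus}\sqsubseteq\mathsf{Plant}),\qquad \mathbf K_a\neg\mathbf K_b\,\mathsf{Plant}(s).$$
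These facts contradict $\neg\mathbf K_a\neg\mathbf K_b\,\mathsf{Cactus}(s)$, which says that, for all Alice knows, Bruno knows that $s$ is a cactus. Only the first of the three formulas is in $\mathcal{ELK}$.

Ozaki and Troquard point out this restriction and remark that the unrestricted logic is PSpace-complete, like multi-agent S5 [4]. That lower bound also uses binary connectives between the operators. We study the logic $\mathcal{ELK}^\neg$, which adds only the negations. With $\mathbf M_a=\neg\mathbf K_a\neg$, its axioms consist of a *prefix* of operators $\mathbf K$ and $\mathbf M$ followed by an $\mathcal{EL}$ formula.

Our first contribution locates the limit of the two upper bounds of [12]. They extend to prefixes with one alternation between $\mathbf K$ and $\mathbf M$ (Theorem 1). With two alternations and unboundedly many agents, the problems are already coNP-hard and $\Sigma_3^p$-hard (Theorem 2).

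The second is a classification of $\mathcal{ELK}^\neg$ for every number of agents (Figure 1). The main case is that of two agents, as in a dialogue between one learner and one expert. There a contradiction in a conjunctive formula always has a certificate of $O(\log^2N)$ bits, and every problem with such certificates reduces to detecting a contradiction (Theorem 3). Under the Exponential Time Hypothesis (ETH) [6], conjunctive satisfiability for two agents is thus neither in PTime nor hard for NP or coNP. Full S5, in contrast, has the same complexity for two agents as for three.

| Prefixes | Agents | Conjunctive formulas | All formulas | |
|---|---|---|---|---|
| $\mathbf K^*$ or $\mathbf M^*$ | any | PTime | NP | [12] |
| $\mathbf K^*\mathbf M^*$ or $\mathbf M^*\mathbf K^*$ | any | PTime | NP | Th. 1 |
| arbitrary | 1 | PTime | NP | Th. 1 |
| $\mathbf K^*\mathbf M^*\mathbf K^*$, or arbitrary | 2 | co-$\beta_2\mathrm P$ | $\exists\forall^{\log^2}\exists\mathrm P$ | Th. 3 |
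| arbitrary | $\ge3$ | coNP | $\Sigma_3^p$ | Th. 2 |
| $\mathbf K^*\mathbf M^*\mathbf K^*$ | unbounded | coNP | $\Sigma_3^p$ | Th. 2 |

**Fig. 1.** Complexity of satisfiability. All entries are completeness results. The classes for two agents are defined in Section 2.1.

Conjunctions of prefixed propositional literals are known as proper epistemic knowledge bases [8], and polynomial time reasoning methods exist for them in $\mathrm{KD}_n$ [10]. Hemaspaandra [5] studied modal logic without disjunction. She showed that over serial frames it is in PTime, because a contradiction involves only two conjuncts. This fails for $\mathcal{EL}$ axioms, as in Example 1.

Our reductions borrow the pattern $\Box^{i-1}\Diamond\Box^{n-i}$ that generates truth assignments in [5]. Lohmann and Vollmer [9] use the same pattern to prove $\Sigma_3^p$-hardness for a modal dependence logic. The new difficulty in S5 is that a $\mathbf K$ can undo a preceding $\mathbf M$. We show that a third agent can prevent this, whereas with two agents a prefix of length $N$ leaves room for only about $\log N$ independent choices. To our knowledge, the results below the first row of Figure 1 are new.

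## 2 Epistemic $\mathcal{EL}$ with alternating modalities

We first define the logic. We then reduce its satisfiability problem to a question about words.

### 2.1 The logic and the complexity classes

$\mathcal{EL}$ concepts are built from $\top$ and concept names using $\sqcap$ and $\exists r.C$. An $\mathcal{EL}$ *axiom* has the form $C\sqsubseteq D$, $A(s)$ or $r(s,s')$, with the usual semantics. A *literal* is an axiom or its negation, and an $\mathcal{EL}$ *formula* is a Boolean combination of axioms. We need one known result.

**Lemma 1 ([2]; see [12, Lemma 1]).** *It is PTime-complete to decide whether a conjunction of $\mathcal{EL}$ literals is satisfiable.*

By guessing truth values for the axioms, satisfiability of $\mathcal{EL}$ formulas is in NP. It is NP-hard because assertions $A(s)$ can serve as propositional variables.

The axioms $\beta$ and formulas $\varphi$ of $\mathcal{ELK}^\neg$ are given by
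$$\beta::=\alpha\mid\mathbf K_a\beta\mid\neg\beta,\qquad\varphi::=\beta\mid\neg\varphi\mid\varphi\wedge\varphi,$$
where $\alpha$ is an $\mathcal{EL}$ formula and $a$ is an agent. A formula is *conjunctive* if it is a conjunction of $\mathcal{EL}$ literals and of axioms of the form
$$\gamma::=\mathbf K_a\omega\mid\mathbf K_a\gamma\mid\neg\gamma,$$
where $\omega$ is a conjunction of $\mathcal{EL}$ literals. Forbidding negation between knowledge operators gives $\mathcal{ELK}$ and conjunctive $\mathcal{ELK}$.

The semantics is that of [12]. A model has a set of $\mathcal{EL}$ interpretations, called *worlds*, and an equivalence relation $\sim_a$ on them for each agent $a$. The axiom $\mathbf K_a\beta$ holds at a world if $\beta$ holds throughout its $\sim_a$-class.

Pushing negations inwards, we write each axiom as $\pi\alpha$. The *prefix* $\pi$ is a word over the letters $\mathbf K_a,\mathbf M_a$, and the *matrix* $\alpha$ is an $\mathcal{EL}$ formula. In a conjunctive formula, the matrix is a negated conjunction of literals if $\pi$ ends with an $\mathbf M$, and a conjunction of literals otherwise. The *agent word* of a prefix is its sequence of agents. Its *shape* is its sequence of symbols $\mathbf K,\mathbf M$.

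A language $L$ is in co-$\beta_2\mathrm P$ if, for some polynomial time predicate $P$ and integer constant $e$,
$$w\in L\iff\forall y\in\{0,1\}^{e\lceil\log|w|\rceil^2}\ P(w,y).$$
The complements of these languages form the limited nondeterminism class $\beta_2\mathrm P$ [7, 3]. We define $\exists\forall^{\log^2}\exists\mathrm P$ by the condition $\exists x\forall y\exists z\,P(w,x,y,z)$, where $y$ is as above and $x,z$ have polynomial length. Logarithms are binary. Our reductions are polynomial time many-one reductions, and $N$ denotes the size of the input formula.

### 2.2 A criterion for satisfiability

A *reduct* of a prefix is any prefix obtained from it by zero or more applications of the following rules.

- **(R1)** Delete a letter $\mathbf K_a$.
- **(R2)** Delete a letter whose right neighbour has the same agent.

If $\mu$ is a reduct of $\pi$, then $\pi\alpha\models\mu\alpha$. Indeed, all operators are monotone, $\mathbf K_a\beta$ entails $\beta$, and a formula starting with $\mathbf K_a$ or $\mathbf M_a$ has one truth value throughout a $\sim_a$-class. The last fact shows that (R2) preserves equivalence. *We therefore assume that adjacent letters of an input prefix have different agents.*

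A list of prefixes *meets* if its members have reducts with a common agent word such that no position carries an $\mathbf M$ in two of them. A set of conjuncts meets if the list of their prefixes does. In Example 1, the prefixes $\mathbf K_a\mathbf K_b$, $\mathbf K_a\mathbf M_b$ and $\mathbf M_a\mathbf K_b$ meet without any deletion.

Fix a conjunction of axioms $\Phi=\pi_1\alpha_1\wedge\dots\wedge\pi_n\alpha_n$. A *route* is a word
$$\rho=(a_1,o_1)\cdots(a_m,o_m),\qquad m\ge0,$$
where $a_j$ is an agent and $o_j\in\{1,\dots,n\}$ is the *owner* of position $j$. A prefix *matches $\rho$ for $\ell$* if its agent word is $a_1\cdots a_m$ and it has $\mathbf M$ only at positions owned by $\ell$. Conjunct $\ell$ *follows* $\rho$ if some reduct of $\pi_\ell$ matches $\rho$ for $\ell$. Thus a set of conjuncts meets exactly when its members follow a common route. Put
$$\Phi[\rho]=\bigwedge\{\alpha_\ell\mid\ell\text{ follows }\rho\}.$$

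Routes are a variant of the world paths used in modal resolution [11]. The next proposition generalises the subword criterion of [12, Proposition 1]. It is proved in the appendix, together with Lemma 2.

**Proposition 1.** *$\Phi$ is satisfiable if and only if $\Phi[\rho]$ is satisfiable for every route $\rho$. Equivalently, every set of conjuncts that meets must have jointly satisfiable matrices. Moreover, for each $\rho$, every model of $\Phi$ has a world satisfying $\Phi[\rho]$.*

**Lemma 2.**

1. *For each $\ell$, one can construct in polynomial time a nondeterministic finite automaton $\mathcal B_\ell$ accepting exactly the routes that $\ell$ follows. Each of its transitions on a letter $(a,o)$ with $o\ne\ell$ is also available on every letter $(a,o')$.*
2. *Given $\Phi$ and $\rho$, satisfiability of $\Phi[\rho]$ is in NP. It is in PTime if $\Phi$ is conjunctive.*

An arbitrary formula $\varphi$ is handled by guessing truth values for its axioms that make $\varphi$ true. It remains to test the conjunction of the true axioms and the negations of the false ones, which we call a *branch* of $\varphi$. Negating an axiom exchanges $\mathbf K$ and $\mathbf M$ in its prefix.

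The complexity of satisfiability now depends on how many routes must be inspected. Let $\rho^\ell$ be the prefix whose $j$-th letter is $\mathbf M_{a_j}$ if $o_j=\ell$, and $\mathbf K_{a_j}$ otherwise.

**Lemma 3.** *Let $\rho$ be a shortest route followed by all members of a non-empty set $S$ of conjuncts. Then adjacent agents of $\rho$ differ, all its owners are in $S$, and $\rho^\ell$ is a reduct of $\pi_\ell$ for each $\ell\in S$.*

*Proof.* Fix a matching reduct for each member of $S$. If $a_j=a_{j+1}$, then (R2) deletes position $j$ from all of them. If all of them have $\mathbf K$ at position $j$, then (R1) does so. Both cases give a shorter route. Hence each position $j$ carries an $\mathbf M$ in some reduct, which must be that of $o_j$. ∎

## 3 Reasoning with one alternation

We begin with the cases in which the bounds of [12] persist.

**Theorem 1.** *For any number of agents:*

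1. *Satisfiability of conjunctive formulas whose prefixes have shape in $\mathbf M^*\mathbf K^*\mathbf M^*$ is PTime-complete.*
2. *Satisfiability of formulas whose prefixes have shape in $\mathbf K^*\mathbf M^*\cup\mathbf M^*\mathbf K^*$ is NP-complete.*

*Proof.* Hardness is inherited from $\mathcal{EL}$. For the upper bounds, let $\Phi$ be a conjunction of axioms with prefixes $\pi_\ell=u_\ell v_\ell z_\ell$. Here $u_\ell,z_\ell$ consist of letters $\mathbf M$, the word $v_\ell$ consists of letters $\mathbf K$, and $u_\ell$ is empty if $v_\ell$ is.

An $\mathbf M$ cannot be deleted while its original right neighbour is present, and a final $\mathbf M$ can never be deleted. So the letters $\mathbf M$ of any reduct of $\pi_\ell$ form a word $u'z_\ell$, where $u'$ is an initial segment of $u_\ell$.

Let $\rho$ be a non-empty route as in Lemma 3. For each owner $\ell$, the shape of $\rho^\ell$ is in $\mathbf M^*\mathbf K^*\mathbf M^*$, so $\ell$ owns the first or the last position. If $o_1=o_m$, there is only one owner. Otherwise $o_1$ owns an initial segment and $o_m$ owns the rest.

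Thus $\rho$ is determined by at most two owners and the lengths of their words $u'$. By Proposition 1, it suffices to test these polynomially many routes and the empty route. Lemma 2 gives the first claim. In the second, all prefixes of every branch have shape in $\mathbf M^*\mathbf K^*\mathbf M^*$. We guess a branch and a certificate of satisfiability for each tested route. ∎

With one agent, (R2) shortens every prefix to at most one letter, so Theorem 1 covers that case.

## 4 Reasoning with three or more agents

The prefixes excluded by Theorem 1(1) are those with an $\mathbf M$ somewhere between two $\mathbf K$'s. We now use such prefixes to encode independent choices.

**Definition 1 (Selector).** A *selector of width $g$* is a list of prefixes $\tau,\sigma_1,\dots,\sigma_g$ such that:

- they have a common agent word, and no position carries an $\mathbf M$ in two of them;
- for each $i$, the list $\tau,\sigma_i,\sigma_i$ does not meet.

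We write $\kappa$ for the prefix with the same agent word and only letters $\mathbf K$.

**Lemma 4.** *Let a selector of width $g$, an integer $h\ge1$ and a Boolean circuit $C$ be given, and let $y$ range over $\{0,1\}^{gh}$. In time polynomial in $2^h$ and the sizes of the selector and the circuit, one can construct:*

1. *for $C=C(y)$, a conjunctive formula that is satisfiable iff $\forall y\,C(y)=1$;*
2. *for $C=C(x,y,z)$, a formula that is satisfiable iff $\exists x\forall y\exists z\,C(x,y,z)=1$.*

*These formulas use only the prefixes $\kappa,\tau,\sigma_1,\dots,\sigma_g$, one individual name $s$, and no role names.*

*Proof.* Split $y$ into parts $y_1,\dots,y_g\in\{0,1\}^h$. Take concept names $Y_{i,v}$ for $1\le i\le g$ and $v\in\{0,1\}^h$. Both formulas contain all the *choice conjuncts* $\sigma_i\,Y_{i,v}(s)$ and one *test conjunct* with prefix $\tau$. Definition 1 gives two facts.

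- **(A)** For every $y$, the conjuncts $\sigma_i\,Y_{i,y_i}(s)$ for $1\le i\le g$, the test conjunct, and any further conjuncts with prefix $\kappa$ together meet.
- **(B)** A set that meets and contains the test conjunct has at most one choice conjunct for each $i$.

(1) Assume that $C$ consists of binary NAND gates. Take a concept name $W_{p,t}$ for each wire $p$ and bit $t$. Whenever $p$ is an input wire of the $i$-th part and $v$ gives it the value $t$, add
$$\kappa\,(Y_{i,v}\sqsubseteq W_{p,t}).$$
For each gate with inputs $p,p'$ and output $p''$, and all bits $t,t'$, add
$$\kappa\,(W_{p,t}\sqcap W_{p',t'}\sqsubseteq W_{p'',1-tt'}).$$
The test conjunct is $\tau\,\neg W_{\mathrm{out},0}(s)$, where $\mathrm{out}$ is the output wire. Each matrix is a single literal, so the formula is conjunctive.

If $C(y)=0$, the matrices of the set in (A) entail both $W_{\mathrm{out},0}(s)$ and its negation. By Proposition 1, the formula is unsatisfiable.

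Conversely, suppose that $C$ is always $1$, and let $S$ meet. If $S$ omits the test conjunct, its matrices hold in the one-element interpretation where all concept names are true. Otherwise, by (B), some $y$ agrees with all choice conjuncts in $S$. Take the one-element interpretation that makes true exactly the names $Y_{i,y_i}$ and those $W_{p,t}$ for which wire $p$ has value $t$ on input $y$. It satisfies all matrices of $S$. By Proposition 1, the formula is satisfiable.

(2) By adding a variable to $z$ for each gate, replace $C$ with a propositional formula $\psi(x,y,z)$. Represent its variables by assertions about $s$ with fresh concept names. Take
$$\bigwedge_j(\kappa\,x_j\vee\kappa\,\neg x_j)\ \wedge\ \bigwedge_{i,v}\sigma_i\,Y_{i,v}(s)\ \wedge\ \tau\Big(\psi\wedge\bigwedge_{i,v}\big(Y_{i,v}(s)\to y_i=v\big)\Big),$$
where $y_i=v$ abbreviates a conjunction of $h$ literals. This formula is equivalent to the disjunction, over all assignments $\xi$ to $x$, of the conjunctions $\Phi_\xi$ obtained by selecting $\kappa\,x_j$ or $\kappa\,\neg x_j$ according to $\xi$.

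If $\Phi_\xi$ is satisfiable, then (A) and Proposition 1 give $\forall y\exists z\,\psi(\xi,y,z)$. Conversely, assume this condition and let a set $S$ of conjuncts of $\Phi_\xi$ meet. If $S$ omits the test conjunct, its matrices are literals on distinct variables. Otherwise, (B) gives a $y$ agreeing with its choice conjuncts. Its matrices are then satisfied by $\xi$, $y$ and a suitable $z$, with $Y_{i,v}(s)$ true exactly when $v=y_i$. So $\Phi_\xi$ is satisfiable. ∎

**Theorem 2.** *With three or more agents, satisfiability in $\mathcal{ELK}^\neg$ is $\Sigma_3^p$-complete, and conjunctive satisfiability is coNP-complete. If the number of agents is unbounded, both lower bounds hold for prefixes with at most one $\mathbf M$.*

*Proof.* No conjunct follows a route longer than its prefix. Proposition 1 and Lemma 2 therefore place conjunctive satisfiability in coNP, and satisfiability of a branch in $\Pi_2^p$. Guessing the branch gives $\Sigma_3^p$. For hardness, by Lemma 4 with $h=1$, it suffices to construct selectors of width $g$ in time polynomial in $g$.

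With distinct agents $a_1,\dots,a_g$, let $\tau=\mathbf K_{a_1}\cdots\mathbf K_{a_g}$, and obtain $\sigma_i$ by changing its $i$-th letter to $\mathbf M_{a_i}$. Rule (R2) never applies. So every reduct of $\sigma_i$ has $\mathbf M$ at the unique occurrence of $a_i$, and $\sigma_i,\sigma_i$ do not meet.

With three agents $a,b,c$, let
$$\tau=(\mathbf M_a\mathbf M_b\mathbf K_c)^g\,\mathbf M_a,\qquad
\sigma_i=(\mathbf K_a\mathbf K_b\mathbf K_c)^{i-1}\,\mathbf K_a\mathbf K_b\mathbf M_c\,(\mathbf K_a\mathbf K_b\mathbf K_c)^{g-i}\,\mathbf K_a.$$
As long as no $\mathbf M$ of $\tau$ has been deleted, the right neighbour of an $\mathbf M$ is either $\mathbf K_c$ or the next $\mathbf M$. In both cases it has a different agent. Hence no $\mathbf M$ of $\tau$ is ever deleted.

If $\tau,\sigma_i,\sigma_i$ met, their common agent word would thus contain all $2g+1$ occurrences of $a$ and $b$. Both reducts of $\sigma_i$ would keep the right neighbour of $\mathbf M_c$, and so would keep $\mathbf M_c$ itself. Both would have $\mathbf M$ immediately after the $i$-th occurrence of $b$, a contradiction. ∎

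In particular, alternation alone does not cause PSpace-hardness unless $\mathrm{PSpace}=\Sigma_3^p$.

## 5 Reasoning with two agents

In this section there are exactly two agents. They alternate in every input prefix and, by Lemma 3, in every shortest common route.

### 5.1 Selectors of logarithmic width

With two agents, we protect a choice by giving it more $\mathbf M$'s than the subsequent $\mathbf K$'s can remove.

**Lemma 5.** *For every $g\ge1$ there is a two-agent selector of width $g$ whose prefixes have length $5^g$ and shape in $\mathbf K^*\mathbf M^*\mathbf K^*$. In it, already the list $\sigma_i,\sigma_i$ does not meet.*

*Proof.* Use an alternating agent word of length $5^g$. Let $\tau=\kappa$, and give $\sigma_i$ the shape
$$\mathbf K^{5^g-5^i}\ \mathbf M^{4\cdot5^{i-1}}\ \mathbf K^{5^{i-1}}.$$
Counted from the right, its $\mathbf M$'s occupy the positions in $(5^{i-1},5^i]$. These intervals are disjoint.

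The $\mathbf M$'s of $\sigma_i$ can be deleted only from right to left. When one is deleted, its right neighbour is a trailing $\mathbf K$ with the same agent. The next $\mathbf M$ has the other agent, so it cannot be deleted until that $\mathbf K$ has gone. Different deletions therefore use different trailing $\mathbf K$'s, and at most $5^{i-1}$ letters $\mathbf M$ are deleted.

Every reduct of $\sigma_i$ thus has at least $3\cdot5^{i-1}$ letters $\mathbf M$, all among its last $5^i$ positions. Two reducts of equal length must have an $\mathbf M$ at the same position. ∎

### 5.2 The structure of shortest routes

We next show that geometric growth of this kind cannot be avoided. A *block* of a route is a maximal interval of positions with the same owner.

**Lemma 6.** *Let $\rho$, of length $m$, be as in Lemma 3. There is no block $(i,i+q]$ with $q\le i$ and $i+2q<m$ whose owner has no position in $(i-q,i]\cup(i+q,i+2q]$.*

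*Proof.* In a prefix with alternating agents, consider $q$ arbitrary consecutive letters followed by $q$ letters $\mathbf K$. If a further letter follows, all these $2q$ letters can be deleted. To see this, delete the first of the $q$ letters $\mathbf K$ by (R1). Its left neighbour now precedes a letter with the same agent, and (R2) deletes it. The agents alternate again, and we repeat with $q-1$.

Suppose that a block as in the statement exists, with owner $\ell$. Obtain $\rho'$ from $\rho$ by removing the positions in $(i-q,i+q]$.

For $k\in S\setminus\{\ell\}$, the prefix $\rho^k$ has only $\mathbf K$'s in $(i,i+q]$. Deleting $(i-q,i+q]$ shows that $\rho'^k$ is a reduct of $\rho^k$.

The prefix $\rho^\ell$ has only $\mathbf K$'s in $(i+q,i+2q]$, so here we delete $(i,i+2q]$ instead. The factors of $\rho^\ell$ at $(i-q,i]$ and $(i+q,i+2q]$ are identical, since both consist of $\mathbf K$'s and their offset $2q$ is even. The result is therefore $\rho'^\ell$.

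By Lemma 3, all members of $S$ follow the shorter route $\rho'$, a contradiction. ∎

**Lemma 7.** *A route as in Lemma 3, of length $m\ge1$, can be cut into at most $4\log m+7$ consecutive pieces, each with at most two owners.*

*Proof.* Let its blocks have lengths $q_1,\dots,q_r$ and owners $p_1,\dots,p_r$. If $r\le5$, take the blocks as pieces. Otherwise, for $3\le j\le r-3$, put
$$L_j=\begin{cases}q_{j-1}&\text{if }p_{j-2}=p_j,\\ q_{j-1}+q_{j-2}&\text{otherwise,}\end{cases}\qquad
R_j=\begin{cases}q_{j+1}&\text{if }p_{j+2}=p_j,\\ q_{j+1}+q_{j+2}&\text{otherwise.}\end{cases}$$
The owner $p_j$ has none of the $L_j$ positions before block $j$ and none of the $R_j$ positions after it. Block $j+3$ lies beyond all of these. Lemma 6 therefore gives
$$q_j>\min(L_j,R_j).\tag{1}$$

Let $t$ be the least index in $[2,r-3]$ with $q_t\ge q_{t+1}$, or $t=r-2$ if there is none. Then $q_2<\dots<q_t$, and (1) has two consequences.

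- For $3\le j<t$, we have $q_j<q_{j+1}\le R_j$, and hence $q_j>L_j$.
- For $t<j\le r-3$, induction on $j$ gives $q_j\le q_{j-1}\le L_j$, and hence $q_j>R_j\ge q_{j+1}$.

Call $i\in[1,r-2]$ a *switch* if $p_i\ne p_{i+2}$. A switch satisfies
$$\begin{aligned}q_{i+2}&>q_{i+1}+q_i>2q_i&&\text{if }2\le i\le t-3,\\ q_i&>q_{i+1}+q_{i+2}>2q_{i+2}&&\text{if }t<i\le r-4.\end{aligned}$$
In each of these two ranges, the lengths involved are monotone and lie between $1$ and $m$. Each range thus contains at most $\log m$ switches of each parity. The only other possible switches are $1,t-2,t-1,t,r-3,r-2$. So there are at most $4\log m+6$ switches.

For each switch $i$, cut between blocks $i+1$ and $i+2$. Inside a piece, blocks at distance two have the same owner. Hence each piece has at most two owners. ∎

### 5.3 The complexity of satisfiability

A piece may contain many blocks, so Lemma 7 does not give a short description of the route itself. Instead, we describe only how the automata of Lemma 2 enter and leave each piece, and compute a replacement for it.

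An *outline* for a conjunction $\Phi$ of size $N$ is a list of at most $4\log N+7$ entries. Each entry specifies:

- a length, at most $N$, and a first agent;
- two conjuncts $\ell,\ell'$, possibly equal;
- a start state and an end state for each of $\mathcal B_\ell$ and $\mathcal B_{\ell'}$.

An outline takes $O(\log^2N)$ bits.

> **Algorithm 1.** $\mathrm{Route}(\Phi,y)$
>
> 1. If $y$ does not encode an outline, return the empty route.
> 2. For each entry, search for a route of the specified length and first agent, with alternating agents, that leads both automata from their start states to their end states.
> 3. If all searches succeed, return the concatenation of the results. Otherwise return the empty route.

Each search is a reachability problem in the product of two automata and a position counter. The algorithm thus runs in polynomial time.

**Lemma 8.** *$\Phi$ is satisfiable iff $\Phi[\mathrm{Route}(\Phi,y)]$ is satisfiable for every outline $y$.*

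*Proof.* By Proposition 1, it suffices to show that whenever a non-empty set $S$ meets, all its members follow $\mathrm{Route}(\Phi,y)$ for some $y$.

Take a shortest common route $\rho$ for $S$, and fix an accepting run of $\mathcal B_\ell$ on $\rho$ for each $\ell\in S$. If $\rho$ is empty, use the empty outline. Otherwise cut $\rho$ as in Lemma 7. For each piece, let $y$ record its length, its first agent, its owners, and the states of their runs at its two ends. The owners belong to $S$ by Lemma 3. All searches succeed, because the original pieces are solutions.

Consider $\ell\in S$ and one piece. If $\ell$ is listed for that piece, the replacement leads $\mathcal B_\ell$ between the same states by construction. If not, then $\ell$ owns no position of the original piece. The replacement has the same sequence of agents, so by Lemma 2(1) the original transitions read it as well. Joining these runs shows that $\mathcal B_\ell$ accepts $\mathrm{Route}(\Phi,y)$. ∎

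We can now state the main result.

**Theorem 3.** *With two agents, conjunctive satisfiability is co-$\beta_2\mathrm P$-complete, and satisfiability in $\mathcal{ELK}^\neg$ is $\exists\forall^{\log^2}\exists\mathrm P$-complete. Both lower bounds hold for prefixes with shape in $\mathbf K^*\mathbf M^*\mathbf K^*$.*

*Proof.* For a conjunctive formula, quantify universally over outlines and apply Lemmas 8 and 2(2). For an arbitrary formula, guess a branch $\Phi$, quantify universally over its outlines $y$, and guess a certificate that $\Phi[\mathrm{Route}(\Phi,y)]$ is satisfiable.

For hardness, take a language in either class, with predicate $P$ and constant $e$. Given $w$, compute a circuit for $P$ with its first argument fixed to $w$. Apply Lemmas 4 and 5 with $g=\lceil\log|w|\rceil$ and $h=eg$. Both $5^g$ and $2^h$ are polynomial in $|w|$. ∎

**Corollary 1.** *For conjunctive formulas with two agents:*

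1. *Satisfiability is decidable in time $N^{O(\log N)}$.*
2. *Under ETH, it is not decidable in time $N^{o(\log N)}$, and it is neither NP-hard nor coNP-hard.*
3. *There are satisfiable formulas of arbitrarily large size $N$ all of whose models have $N^{\Omega(\log N)}$ worlds.*

*Proof.* For (1), enumerate the outlines.

For (2), recall that ETH excludes a $2^{o(k)}$ algorithm for 3-SAT with $k$ variables. Given a 3-CNF $F$ with $k$ variables, apply Lemmas 4(1) and 5 to $C=\neg F$ with $g=h=\lceil\sqrt k\rceil$. In time $2^{O(\sqrt k)}$ we obtain a formula that is satisfiable iff $F$ is not. An $N^{o(\log N)}$ algorithm would thus contradict ETH. By (1), so would hardness for NP or coNP.

For (3), use the selector of Lemma 5 and take
$$\bigwedge_{i=1}^g\ \bigwedge_{v\in\{0,1\}^g}\sigma_i\Big(Y_{i,v}(s)\wedge\bigwedge_{v'\ne v}\neg Y_{i,v'}(s)\Big).$$
This formula has size $2^{\Theta(g)}$. A set that meets has at most one conjunct for each $i$, so the formula is satisfiable. Every selection of one conjunct for each $i$ meets. By Proposition 1, a model has a world for each of these $2^{g^2}$ pairwise incompatible selections. ∎

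Part (3) shows, without any complexity assumption, that the polynomial size model property of $\mathcal{ELK}$ [12, Lemma 2] fails with two agents and two alternations.

## 6 Discussion

We have determined how the complexity of $\mathcal{ELK}$ changes when negation is allowed between knowledge operators. An expert in the epistemic learning model can add statements such as $\mathbf K_a\neg\mathbf K_b\,\omega$ to a conjunctive theory and still reason in polynomial time. Under ETH, this is no longer possible with prefixes of shape $\mathbf K^*\mathbf M^*\mathbf K^*$, even for two agents. For two agents, further alternations leave the complexity unchanged. A third agent makes unrestricted alternation coNP-complete.

Our three-agent selector contains one prefix with unboundedly many alternations. We leave open the exact complexity when the number of agents is fixed and at least three, and the number of alternations is fixed and at least two. The conjunctive problem is then co-$\beta_2\mathrm P$-hard and in coNP.

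## A Proofs for Section 2

### A.1 Proof of Proposition 1

($\Rightarrow$) Let $\Phi$ hold at a world $w_0$, and fix a route $\rho=(a_1,o_1)\cdots(a_m,o_m)$. For each $\ell$ that follows $\rho$, choose a matching reduct $\mu_\ell$. All formulas $\mu_\ell\alpha_\ell$ hold at $w_0$.

Suppose that these formulas, with their first $j-1$ letters removed, hold at $w_{j-1}$. At most one of them starts with $\mathbf M_{a_j}$, and the others start with $\mathbf K_{a_j}$. Let $w_j\sim_{a_j}w_{j-1}$ be a witness for that one, or put $w_j=w_{j-1}$ if there is none. Then all the formulas, with their first $j$ letters removed, hold at $w_j$. Hence $w_m$ satisfies $\Phi[\rho]$. This also proves the last assertion of the proposition.

($\Leftarrow$) Take a world for each route $\rho$ in which adjacent agents differ, and let it be a model of $\Phi[\rho]$. Renaming domain elements makes these interpretations distinct.

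Let $\rho|_a$ be $\rho$ without its last pair if that pair has agent $a$, and $\rho$ itself otherwise. Put $\rho\sim_a\rho'$ iff $\rho|_a=\rho'|_a$. This is an equivalence relation. The class of $\rho$ consists of $\rho|_a$ and the routes $\rho|_a\,(a,o)$ for $1\le o\le n$.

We claim that if $\pi_\ell=\pi'\pi''$ and some reduct $\mu$ of $\pi'$ matches $\rho$ for $\ell$, then $\pi''\alpha_\ell$ holds at $\rho$. We use induction on the length of $\pi''$.

If $\pi''$ is empty, then $\alpha_\ell$ is a conjunct of $\Phi[\rho]$. Otherwise let $Q$ be the first letter of $\pi''$, with agent $a$. If $\rho$ ends with agent $a$, then (R2) deletes the last letter of $\mu$ from $\mu Q$. In either case, $\pi'Q$ has a reduct $\mu'Q$ where $\mu'$ matches $\rho|_a$ for $\ell$.

- If $Q=\mathbf M_a$, then $\mu'Q$ matches $\rho|_a\,(a,\ell)$ for $\ell$. By induction, this world is the required witness.
- If $Q=\mathbf K_a$, then $\mu'Q$ matches every $\rho|_a\,(a,o)$ for $\ell$, and its reduct $\mu'$ matches $\rho|_a$. The induction hypothesis applies throughout the class of $\rho$.

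This proves the claim. Taking $\pi'$ and $\rho$ empty shows that $\Phi$ holds at the empty route. ∎

### A.2 Proof of Lemma 2

(1) Write $\pi_\ell=Q_1\cdots Q_d$, and let $Q_{d+1}$ be an end marker with no agent. For $0\le i<j\le d+1$, let $E(i,j)$ mean that the rules can delete all letters strictly between positions $i$ and $j$ while $Q_j$ stays.

Whether a letter can be deleted depends only on that letter and its current right neighbour. Considering the letter deleted last, we see that $E(i,j)$ holds exactly when $j=i+1$, or when there is a $k$ with $i<k<j$ such that

- $E(i,k)$ and $E(k,j)$ hold, and
- $Q_k$ is a $\mathbf K$ or has the same agent as $Q_j$.

So $E$ is computable in polynomial time. For the same reason, the gaps between surviving letters can be emptied independently. Positions $i_1<\dots<i_m$ are thus the survivors of a sequence of deletions iff $E$ holds for all consecutive pairs in $0,i_1,\dots,i_m,d+1$.

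Give $\mathcal B_\ell$ the states $0,\dots,d$, with $0$ initial and with $i$ final iff $E(i,d+1)$. For $i<j\le d$ with $E(i,j)$, add a transition from $i$ to $j$ on every letter $(a,o)$ if $Q_j=\mathbf K_a$, and on $(a,\ell)$ alone if $Q_j=\mathbf M_a$. This automaton has both required properties.

(2) By (1), the $\mathcal{EL}$ formula $\Phi[\rho]$ is computable in polynomial time, and its satisfiability is in NP.

Suppose that $\Phi$ is conjunctive. A final $\mathbf M$ is never deleted, so a conjunct whose prefix ends with $\mathbf M$ follows $\rho$ only if it owns the last position. Hence $\Phi[\rho]$ has the form $\omega$ or $\omega\wedge\neg\omega'$, where $\omega$ and $\omega'$ are conjunctions of literals. Lemma 1 decides the first case. In the second, as in [12], we apply Lemma 1 to $\omega\wedge\neg\lambda$ for each literal $\lambda$ of $\omega'$, and accept if one of these conjunctions is satisfiable. ∎
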